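# Global Control of the Spin Axis and Spin Rate of Liquid-Filled Gyroscopes with Two Small Torques

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a gyroscope whose cavity is completely filled with a viscous liquid governed by the three-dimensional Navier–Stokes equations. Two torques act perpendicular to a principal axis, which may be the major, intermediate or minor axis. For any positive torque bound, we construct a switching controller that globally asymptotically stabilizes a prescribed nonzero spin about this axis, in a prescribed direction. The result holds for every cavity, every viscosity and every Leray–Hopf weak solution. It assumes ideal actuators and exact attitude and rate measurements, and the only model information used is an upper bound on the moments of inertia. A smooth version of the controller, with a sufficiently large gain, compensates known first-order motor dynamics and drives every solution to the desired spin or its inverse. Finally, for axisymmetric gyroscopes, we determine which rotation-invariant static rigid-body stabilizers remain free of growing linear modes for all cavities and viscosities. The structure preserving controller of Raj, Colombo and Simha does so for one gain ratio if the body is oblate, and for none otherwise.

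## 1. Introduction

Spin-stabilized satellites, upper stages and projectiles often carry liquid, and the liquid can destroy their gyroscopic stability. Viscosity makes free rotation about the minor axis unstable [4], and resonance with inertial waves can overturn a fast top [9]. A controller can usually neither measure nor actuate the liquid.

Spin-axis control of a rigid body with two torques is well developed [2, 3]. Raj, Colombo and Simha [1] proposed keeping the gyroscopic term in the closed loop. They proved almost global stability for an axisymmetric rigid body with constant spin, and compensated the motor dynamics. Their work raises two questions. Does the preserved stability survive when the gyroscope contains liquid? What can the same two torques achieve in that case?

For the full fluid equations, the closest results concern uncontrolled motion. Every weak solution for the free body tends to a permanent rotation [4], at an exponential rate [5], and the heavy top is treated in [6, 7]. Control designs have used perturbation models near a steady rotation [11] or finite-dimensional substitutes for the liquid [12]. Almost global flat-spin recovery is known for a rigid body with reaction wheels [13]. We are not aware of an earlier theorem on global feedback stabilization of a prescribed spin for the full equations.

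This paper proves the following results for a completely filled cavity and a principal spin axis.

- With ideal actuators and a known upper bound on the inertia, two arbitrarily small torques globally asymptotically stabilize both the direction of the axis and a nonzero spin rate (Theorem 2). One controller serves all cavities and viscosities. For an axisymmetric rigid body this is impossible, because these torques cannot change its spin rate.
- Above an explicit gain, a smooth controller makes the desired spin asymptotically stable and leaves the inverted spin as the only other limit. It compensates a known first-order motor lag without an observer (Theorem 1).
- For an axisymmetric body, a rotation-invariant static rigid-body stabilizer has no growing linear mode for any liquid exactly when its damping acts relative to the frame turning at the spin rate. Otherwise an arbitrarily small tank destabilizes it (Theorem 3).

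Several ingredients are classical. Combining energy and angular momentum into a Lyapunov function for a liquid-filled body is Rumyantsev's method [8]. Estimate (7) below is a quantitative form of Zhukovskii's observation that a liquid at relative rest forces the angular velocity to be constant (see [4]). Damping through an attitude filter follows [14], and removing unwanted equilibria by time-varying excitation follows [15]. The switching logic combines sequential composition [16] with repeated trials, as in switching adaptive control [17]. The instability in Theorem 3 is related to those in [9, 10].

Section 2 presents the model. Section 3 constructs the controllers and proves their stability. Section 4 examines rigid-body controllers. The appendices contain the linearization and the existence of weak solutions.

## 2. Liquid-filled gyroscope dynamics

Let $R\in SO(3)$ be the attitude of a body frame centred at the centre of mass of the whole system, and let $\omega$ be its angular velocity in that frame. The reduced attitude is $\Gamma=Re_3$. The desired direction $\Gamma_d\in S^2$ and spin rate $r\neq0$ are constant. The subscript $\perp$ denotes the part of a body vector perpendicular to $e_3$.

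The cavity $\mathcal C$ is any nonempty bounded open set. It is filled with an incompressible liquid of viscosity $\nu>0$ and, by choice of units, density one. With $v$ the velocity of the liquid relative to the body, the equations are those of [4] with a control torque added:

$$
\dot R=R\hat\omega,\qquad \dot H=H\times\omega+u,\qquad H=J\omega+h,\qquad h=\int_{\mathcal C}x\times v\,dx, \tag{1}
$$

$$
\partial_t(v+\omega\times x)+(v\cdot\nabla)v+2\omega\times v=\nu\Delta v-\nabla q,\qquad \operatorname{div}v=0,\qquad v|_{\partial\mathcal C}=0. \tag{2}
$$

The torque satisfies $u\cdot e_3=0$. The matrix $J$ is the inertia with the liquid frozen. We assume that $e_3$ is one of its principal axes and write $J=\operatorname{diag}(J_1,J_2,J_3)$, with no ordering of the $J_i$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal C)$. Let $X$ and $X^1$ be the closures, in $L^2$ and $H^1$, of the smooth compactly supported divergence-free fields. If $J_s>0$ is the inertia of the solid part, the kinetic energy is

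$$
T(\omega,v)=\tfrac12\omega^TJ_s\omega+\tfrac12\|v+\omega\times x\|^2=\tfrac12\omega^TJ\omega+\omega\cdot h+\tfrac12\|v\|^2. \tag{3}
$$

Thus $\sqrt T$ is an equivalent norm on $\mathbb R^3\times X$. The control error is

$$
\mathcal E=|\Gamma-\Gamma_d|+|\omega-re_3|+\|v\|.
$$

A *weak solution* has $R$ and $\omega$ continuous, $v$ weakly continuous in $X$, and $v\in L^2_{\rm loc}([0,\infty);X^1)$. It satisfies (1) in integral form and (2) against smooth compactly supported divergence-free fields. It also satisfies

$$
T(t)\le T(s)+\int_s^t\big(u\cdot\omega-\nu\|\nabla v\|^2\big) \tag{4}
$$

for all $t\ge s$ and all $s$ in a set $\mathcal T$ of full measure containing $0$. For the controllers of Section 3, such solutions exist from all initial data of finite energy (Appendix B). We do not assume that they are unique or regular.

To remove the exceptional times in (4), put

$$
E(t)=T(t)-\int_0^t\big(u\cdot\omega-\nu\|\nabla v\|^2\big),\qquad D(t)=\inf_{s\in\mathcal T,\ s\le t}E(s)-E(t).
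$$

Then $D\ge0$, $D=0$ on $\mathcal T$, and $T+D$ satisfies (4) for all $s\le t$.

Next consider a frame turning about $\Gamma_d$ at a constant rate $\lambda$. Define

$$
n=R^T\Gamma_d,\qquad w=\omega-\lambda n,\qquad K=T(w,v)+D. \tag{5}
$$

We have $\dot n=n\times w$, $\frac{d}{dt}(H\cdot n)=u\cdot n$, and $T(w,v)=T(\omega,v)-\lambda H\cdot n+\frac12\lambda^2n^TJn$. Hence, for all $s\le t$,

$$
\Big[K-\tfrac12\lambda^2n^TJn\Big]_s^t\le\int_s^t\big(u\cdot w-\nu\|\nabla v\|^2\big). \tag{6}
$$

We need one more consequence of (2): the body cannot change its angular velocity without stirring the liquid. Choose $\chi\in C_c^\infty(\mathcal C)$ with $\int\chi=1$, and set

$$
\varphi_i=\tfrac12\operatorname{curl}(\chi e_i),\qquad y_i=\langle v+\omega\times x,\varphi_i\rangle.
$$

Since $\operatorname{curl}(\omega\times x)=2\omega$, we have $y_i=\omega_i+\langle v,\varphi_i\rangle$. Testing (2) with $\varphi_i$ gives

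$$
\dot y_i=\langle v,(v\cdot\nabla)\varphi_i\rangle-2\langle\omega\times v,\varphi_i\rangle+\nu\langle v,\Delta\varphi_i\rangle.
$$

Therefore

$$
|y-\omega|\le C\|v\|,\qquad |\dot y|\le C\|v\|\,(1+|\omega|+\|v\|). \tag{7}
$$

Here and below, $C$ and $c$ are positive constants that may change from line to line.

Finally, let $J_*=\max_i|J_i-J_3|$. Since $|n_\perp|=|\Gamma\times\Gamma_d|$,

$$
|Jn\times n|\le J_*|\Gamma\times\Gamma_d|,\qquad |J_3-n^TJn|\le J_*|\Gamma\times\Gamma_d|^2. \tag{8}
$$

## 3. Reduced Attitude and Spin Controller

### 3.1. Structure Preserving Controller

The controller pulls $\Gamma$ towards a point $\xi$ that circles $\Gamma_d$ at a rate $\lambda$ and at a tilt angle $\delta(t)\in[0,\pi/2]$. If the body spins at another rate, the resulting coning stirs the liquid and dissipates energy. This is how the spin rate will be regulated.

Choose a unit vector $\eta(0)\perp\Gamma_d$, set $\zeta(0)=\Gamma(0)$, and let

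$$
\dot\eta=\lambda\Gamma_d\times\eta,\qquad \xi=\Gamma_d\cos\delta+\eta\sin\delta,\qquad \dot\zeta=\lambda\Gamma_d\times\zeta+a(\Gamma-\zeta). \tag{9}
$$

For gains $a,k_P,k_D>0$ and a saturation level $0<\rho\le2$, the desired torque $u_d$ is given by

$$
Ru_d=\Gamma\times\big(k_P\operatorname{sat}(\xi-\Gamma)+k_D(\zeta-\Gamma)\big),\qquad \operatorname{sat}(Z)=Z\min\{1,\rho/|Z|\}. \tag{10}
$$

No gyroscopic term is cancelled. We have $u_d\cdot e_3=0$. Since $|\zeta|\le1$, we also have $|u_d|\le k_P\rho+k_D$.

We write $u=u_d+u_e$. The error $u_e$ is zero for ideal actuators and decays exponentially in Section 3.2.

Let $\Psi(s)=\int_0^s\min\{s',\rho\}\,ds'$, and consider

$$
V=K+\tfrac12\lambda^2(J_3-n^TJn)+k_P\Psi(|\xi-\Gamma|)+\tfrac12k_D|\zeta-\Gamma|^2. \tag{11}
$$

For an inertial vector $Z$, write $Z'=\dot Z-\lambda\Gamma_d\times Z$. Then

$$
\Gamma'=R(w\times e_3),\quad |\xi'|=|\dot\delta|,\quad \zeta'=a(\Gamma-\zeta),\quad \tfrac{d}{dt}(R^TZ)=(R^TZ)\times w+R^TZ'. \tag{12}
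$$

If $F$ is the bracket in (10), then $u_d\cdot w=F\cdot\Gamma'$. This cancels the terms containing $\Gamma'$ in the derivative of the last two terms of (11). So, while $\lambda$ is constant, (6) gives

$$
[V]_s^t+\int_s^t\big(\nu\|\nabla v\|^2+ak_D|\zeta-\Gamma|^2\big)\le\int_s^t\big(k_P|\operatorname{sat}(\xi-\Gamma)|\,|\dot\delta|+|u_e||w|\big). \tag{13}
$$

The dissipation in (13) does not involve $w$. The following lemma recovers $w$ by direct estimates, which apply to weak solutions and to a tilt that tends to zero.

**Lemma 1.** *Suppose that (9)–(10) are used on $[t_0,\infty)$ with constant $\lambda\ne0$, with $\delta\in C^1$ and $\dot\delta\in L^1$, and with $u_e$ zero or exponentially decaying. Then $V$ is bounded along every weak solution. If also $\sin\delta\notin L^2$, then $w\to0$.*

*Proof.* Constants may depend on the solution, and $L^1,L^2$ refer to time.

*Step 1: boundedness.* The difference $V-K$ is bounded and $|w|\le C(1+K)$. By (13) and Gronwall's inequality, $V$ is bounded. Hence $\omega$ and $\|v\|$ are bounded, and $V$ has a limit $V_\infty$. By Poincaré's inequality,

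$$
g:=\|v\|+|\zeta-\Gamma|\in L^2.
$$

*Step 2: the transverse motion decays.* Put

$$
z=y-\lambda n,\qquad m=z_3\,n\times e_3,\qquad b=R^T(\zeta-\Gamma).
$$

By (7) and (12), we have $z=w+O(g)$, $|b|\le g$, and

$$
\dot n=n\times z+O(g),\qquad \dot z=-\lambda\,n\times z+O(g),\qquad \dot b=-z\times e_3+O(g).
$$

Since $n\times z=m+n\times z_\perp$ and $m\perp e_3$,

$$
\dot z_\perp=-\lambda m+O(g+|z_\perp|),\qquad |\dot n|+|\dot z|+|\dot m|\le C(g+|z_\perp|+|m|).
$$

Young's inequality now gives

$$
\begin{aligned}
\tfrac{d}{dt}(\lambda z_\perp\cdot m)&\le-\tfrac12\lambda^2|m|^2+C_1(g^2+|z_\perp|^2),\\
\tfrac{d}{dt}\big(b\cdot(z\times e_3)\big)&\le-\tfrac12|z_\perp|^2+C(g^2+g|m|).
\end{aligned}
$$

Add $2(C_1+1)$ times the second inequality to the first. This yields a bounded function whose derivative is at most $-\frac14\lambda^2|m|^2-|z_\perp|^2+Cg^2$. Thus $m,z_\perp\in L^2$. Both are Lipschitz, so both tend to zero.

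*Step 3: the remaining energy converges.* The function

$$
\Phi=\tfrac12J_3z_3^2+\tfrac12\lambda^2(J_3-n^TJn)+k_P\Psi(|\xi-\Gamma|)
$$

is uniformly continuous, because $z,n,\Gamma,\eta$ are Lipschitz and $\delta$ converges. Almost everywhere, $|V-\Phi|\le C(g+|z_\perp|)$. Therefore the average of $\Phi$ over $[t,t+s]$ tends to $V_\infty$ for each fixed $s>0$. Uniform continuity gives $\Phi\to V_\infty$.

*Step 4: the spin error vanishes.* Assume $\sin\delta\notin L^2$, and suppose that $|z_3(t_k)|\ge2\epsilon>0$ for a sequence $t_k\to\infty$. Let $I_k$ be the maximal interval starting at $t_k$ on which $|z_3|\ge\epsilon$.

On $I_k$ we have $|\Gamma\times\Gamma_d|\le|m|/\epsilon$. By continuity, $\Gamma$ stays within $o(1)$ of just one of $\pm\Gamma_d$ there. The distances $|\xi\mp\Gamma_d|$ depend only on $\delta$, which converges. So the last two terms of $\Phi$ vary by $o(1)$ on $I_k$. By Step 3 the same holds for $z_3^2$, and therefore $I_k$ is unbounded for large $k$.

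It follows that $n_\perp\in L^2$, and that $\Gamma-\varsigma\Gamma_d\in L^2$ for a fixed sign $\varsigma$. Hence $\omega_\perp$, $H_\perp$ and $RH\cdot\eta$ belong to $L^2$.

Consider the bounded function $f=\varsigma RH\cdot(\Gamma_d\times\eta)$. Since $\frac{d}{dt}(RH)=Ru$, equation (10) gives

$$
\dot f=\varsigma Ru\cdot(\Gamma_d\times\eta)-\varsigma\lambda RH\cdot\eta=k_P\min\Big\{1,\frac{\rho}{|\xi-\Gamma|}\Big\}\sin\delta+f_1,
$$

with $f_1\in L^2$. The minimum is at least $\rho/2$, so

$$
\tfrac{d}{dt}(f\sin\delta)\ge\tfrac14k_P\rho\sin^2\delta-C\big(f_1^2+|\dot\delta|\big).
$$

Integration gives $\sin\delta\in L^2$, a contradiction. Thus $z_3\to0$. Finally,

$$
K+\tfrac12k_D|\zeta-\Gamma|^2=V-\Phi+\tfrac12J_3z_3^2\longrightarrow0,
$$

and so $w\to0$. ∎

The next lemma shows that watching $w$ for long enough certifies that the unmeasured liquid has settled. Define the static torque imbalance

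$$
B=\lambda^2Jn\times n+k_P\,e_3\times\operatorname{sat}(R^T\xi-e_3). \tag{14}
$$

**Lemma 2.** *Along a weak solution, let $I_j=[t_j-L_j,t_j]$ with $L_j\to\infty$. Suppose that (9)–(10) are used on each $I_j$ with a constant $\lambda$ satisfying $|\lambda|\le|r|$, and that*

$$
K(t_j-L_j)\le CL_j^2,\qquad \epsilon_j:=\sup_{I_j}\big(|w|+|\dot\delta|+|u_e|\big)\to0.
$$

*Then $K$, $\zeta-\Gamma$ and $B$, evaluated at $t_j$, tend to zero.*

*Proof.* Almost everywhere, $\nu\|\nabla v\|^2\ge cK-C|w|^2$. The torque is bounded and $|\dot n|\le|w|$. So (6) gives

$$
[K]_s^t\le\int_s^t(C\epsilon_j-cK)\qquad\text{for all }s\le t\text{ in }I_j.
$$

Thus $e^{ct}(K-C\epsilon_j/c)$ is nonincreasing on $I_j$, and on $[t_j-1,t_j]$,

$$
K\le CL_j^2e^{-c(L_j-1)}+C\epsilon_j\longrightarrow0.
$$

The equation $(\zeta-\Gamma)'=-a(\zeta-\Gamma)-\Gamma'$, with $|\Gamma'|\le\epsilon_j$, likewise gives $\zeta-\Gamma\to0$ uniformly there.

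On the same unit interval we then have $H=\lambda Jn+o(1)$ and $\dot H=B+o(1)$. By (12), $n$ and $R^T\xi$ vary by $o(1)$, and hence so do $H$ and $B$. Integrating $\dot H$ over the interval gives $B(t_j)\to0$. ∎

We will also use the following consequence of (8) and $|\xi-\Gamma_d|\le\delta$:

$$
|B|\ge(k_P-\lambda^2J_*)\,|\Gamma\times\Gamma_d|-k_P\delta\qquad\text{if }|\xi-\Gamma|\le\rho. \tag{15}
$$

### 3.2. Smooth Controller with Motor Dynamics

Take $\lambda=r$ and $\rho=2$. The saturation is then inactive, and $Ru_d=\Gamma\times(k_P\xi+k_D\zeta)$.

The tilt must tend to zero, but slowly enough for Lemma 1 to apply. With $0<\delta_0<1/2$ and starting time $t_0$, set

$$
\dot\delta=-\delta^3+\delta_0\,e^{-(t-t_0)}\frac{|w|^2}{1+|w|^2},\qquad\delta(t_0)=0. \tag{16}
$$

Since $\delta\ge0$, integration gives

$$
\delta(t)\le\delta_0\min\Big\{1,\max_{[t_0,t]}|w|^2\Big\},\qquad \int_{t_0}^t|\dot\delta|\le2\delta_0\min\Big\{1,\max_{[t_0,t]}|w|^2\Big\}. \tag{17}
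$$

It also gives $\delta^3\in L^1$, so $\delta\to0$ and $\dot\delta\to0$.

As in [1], the motors may obey $\tau_m\dot u=-u+u_c$ with known $\tau_m$. In that case we command $u_c=u_d+\tau_m\dot u_d$, which gives $u_e(t)=u_e(0)e^{-t/\tau_m}$. Because (10) does not contain $\omega$, computing $\dot u_d$ requires no angular acceleration and no observer.

**Theorem 1.** *Let $r\neq0$, $k_P>r^2J_*$ and $a,k_D>0$. Apply (9), (10) and (16) with $\lambda=r$, $\rho=2$ and $t_0=0$, using ideal actuators or the motor compensation above. For every cavity and every $\nu>0$, all weak solutions have the following properties.*

1. *The state $(\Gamma,\omega,v)$ converges in $S^2\times\mathbb R^3\times X$ to $(\Gamma_d,re_3,0)$ or to $(-\Gamma_d,-re_3,0)$.*
2. *There are $\epsilon,C>0$, depending only on the plant and the controller parameters, such that $\mathcal E(0)+|u_e(0)|\le\epsilon$ implies $\sup_t\mathcal E(t)\le C(\mathcal E(0)+|u_e(0)|)$. In particular, the desired spin is asymptotically stable.*
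3. *If $u_e(0)=0$ and $V(0)<2k_P(1-2\delta_0)$, the limit is the desired spin.*

*Proof.* (1) Unless $w\equiv0$, the tilt becomes positive. From then on $\frac{d}{dt}\delta^{-2}\le2$, so $\sin\delta\notin L^2$. In either case, Lemma 1 shows that $V$ is bounded and $w\to0$.

Apply Lemma 2 to an arbitrary sequence $t_j\to\infty$, with $L_j=t_j/2$. It gives $K\to0$, $\zeta-\Gamma\to0$ and $B\to0$. By (15), $\Gamma\times\Gamma_d\to0$, so $\Gamma$ tends to one of $\pm\Gamma_d$. The limit of $\omega$ follows from $\omega=w+rn$.

(2) Write $\theta=|\Gamma-\Gamma_d|$ and $S(t)=\max_{[0,t]}(\theta+|w|)$. By (8), the gain condition and $|\xi-\Gamma|^2\ge\theta^2-2\theta\delta$,

$$
V\ge c\big(\theta^2+|w|^2+\|v\|^2\big)-k_P\theta\delta.
$$

Also $V(0)\le C\mathcal E(0)^2$. While $S\le1$, (17) gives $\delta\le S^2$, $\int_0^t|\dot\delta|\le S^2$ and $|\xi-\Gamma|\le2S$. Hence (13) yields

$$
\theta^2+|w|^2+\|v\|^2\le C\big(\mathcal E(0)^2+|u_e(0)|S+S^3\big). \tag{18}
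$$

In particular, $S^2\le C(\mathcal E(0)^2+|u_e(0)|^2+S^3)$. Since $S$ is continuous, sufficiently small initial data give $S\le C(\mathcal E(0)+|u_e(0)|)$ for all time. Then (18) bounds $\|v\|$ in the same way, and $|\omega-re_3|\le|w|+|r|\theta$.

(3) By (13) and (17), $\lim V\le V(0)+4k_P\delta_0<2k_P$. Convergence to the inverted spin would give $\lim V=2k_P$. ∎

### 3.3. Global Controller with Arbitrarily Small Torque

Theorem 1 leaves the inverted spin as a possible limit, as one expects of a continuous attitude controller [18]. It also needs enough torque to dominate the centrifugal term at every attitude. We remove both restrictions by capturing the axis at a slow spin and then raising the spin in small steps.

Given a torque bound $U>0$ and an inertia bound $\bar J$, choose any $a>0$ and set

$$
k_P=4r^2\bar J,\quad k_D=\frac U2,\quad \rho=\min\Big\{\frac12,\frac{U}{2k_P}\Big\},\quad \delta_0=\frac{\rho}{100},\quad N=\Big\lceil\frac{10}{\rho}\Big\rceil. \tag{19}
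$$

The torque is always $u=u_d$, given by (9)–(10). The parameters depend on a mode:

| Mode | Rate $\lambda$ | Tilt $\delta$ |
|---|---|---|
| $0$ | $r/N$ | $\pi/2$ |
| $i=1,\dots,N-1$ | $ir/N$ | $\delta_0$ |
| $N$ | $r$ | given by (16), with $t_0$ the time of entry |

The controller starts in mode $N$ with a counter $j=0$. It switches by two rules.

- In mode $N$, as soon as $|\Gamma-\Gamma_d|\ge\rho/2$, it increases $j$ by one and enters mode $0$.
- In mode $i<N$, it enters mode $i+1$ at the first time $t$ such that mode $i$ has been active, with $|w|\le1/j$, throughout $[t-j,t]$.

The states $\eta$ and $\zeta$ are continuous across switches. Each mode $i<N$ lasts at least one time unit, so switching times cannot accumulate.

**Theorem 2.** *Let $U,\bar J>0$, $r\ne0$ and $\Gamma_d\in S^2$. Apply this controller, initialized as above and with ideal actuators, to any system (1)–(2) for which $e_3$ is a principal axis and $\max_iJ_i\le\bar J$. Then $|u|\le U$, and the desired spin is globally asymptotically stable in the following sense.*

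1. *Every weak solution has finitely many switches and satisfies*
$$
\Gamma(t)\to\Gamma_d,\qquad\omega(t)\to re_3,\qquad\|v(t)\|\to0.
$$
2. *There are $\epsilon,C>0$, independent of the solution, such that $\mathcal E(0)\le\epsilon$ implies that no switch occurs and $\sup_t\mathcal E(t)\le C\mathcal E(0)$.*

*Proof.* The torque bound follows from (19). Write $\theta=|\Gamma-\Gamma_d|$. If $\theta\le\rho/2$ and $\delta\le\delta_0$, the saturation is inactive. Thus mode $N$ coincides with the controller of Theorem 1 for as long as it is active. For small initial errors, the estimate in Theorem 1(2) keeps $\theta<\rho/2$. This proves (2).

For (1), fix a weak solution. Every mode $i<N$ ends in finite time, because otherwise Lemma 1 would give $w\to0$ and trigger the switch. Call the passage through modes $0,\dots,N$ with counter value $j$ the $j$th *trial*. Suppose that there are infinitely many trials. Below, $o(1)$ refers to $j\to\infty$.

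*Step 1: each mode below $N$ ends near a steady rotation.* During one mode, $K$ increases by at most a fixed constant, by (13), (17) and the boundedness of $V-K$. At a switch, $\sqrt K$ increases by at most a fixed constant, because $\sqrt T$ is a norm. Thus $K\le Cj^2$ during trial $j$. Lemma 2, with $L_j=j$, gives

$$
K+|\zeta-\Gamma|+|B|=o(1)\quad\text{at the end of each mode }i<N. \tag{20}
$$

*Step 2: modes $0$ and $1$ capture the axis.* In these modes $\lambda^2J_*\le k_P\rho^2/400$. The second term of (14) has norm at least $\frac12k_P\rho|\Gamma\times\xi|$. So (20) gives $|\Gamma\times\xi|\le\delta_0/2+o(1)$ at the end of either mode. The distance from $\Gamma$ to the nearer of $\pm\xi$ is at most $\sqrt2\,|\Gamma\times\xi|$, and is therefore at most $\delta_0$ for large $j$.

In mode $0$, both points $\pm\xi$ are perpendicular to $\Gamma_d$. Mode $1$ consequently starts with $|\xi-\Gamma|\le\sqrt2+2\delta_0<1.5$, and with

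$$
V\le k_P\Psi(1.5)+k_P\rho^2/800+o(1).
$$

If it ended within $\delta_0$ of $-\xi$, we would have $V\ge k_P\Psi(1.9)-k_P\rho^2/800$ at that time. This is impossible for large $j$, since $V$ does not increase in mode $1$ and $\Psi(1.9)-\Psi(1.5)=0.4\rho$. Hence mode $1$ ends with $\theta\le2\delta_0$.

*Step 3: the axis stays captured as the spin rises.* Let $2\le i\le N$, and suppose that mode $i-1$ ends with $\theta\le2\delta_0$ for all large $j$. By (8), the second term of (11) is at most $k_P\theta^2/8$ in absolute value.

The switch changes $w$ by $-(r/N)n$. By (20), mode $i$ starts with

$$
V\le\frac{\bar Jr^2}{2N^2}+\frac{k_P}{8}(2\delta_0)^2+\frac{k_P}{2}(3\delta_0)^2+o(1)\le0.002\,k_P\rho^2+o(1).
$$

By (13) and (17), $V$ increases during the mode by at most $2k_P\rho\delta_0=0.02\,k_P\rho^2$. On the other hand, $\theta=\rho/2$ would imply

$$
V\ge\frac{k_P}{2}(0.49\rho)^2-\frac{k_P\rho^2}{32}>0.08\,k_P\rho^2.
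$$

So, for large $j$, $\theta<\rho/2$ throughout mode $i$.

If $i<N$, then (15) and (20) give $|\Gamma\times\Gamma_d|\le\frac43\delta_0+o(1)$ at the end of the mode. Since $\theta\le1/4$, we have $|\Gamma\times\Gamma_d|\ge0.99\,\theta$. Thus mode $i$ again ends with $\theta\le2\delta_0$ for large $j$.

*Step 4: conclusion.* By induction on $i$, in a sufficiently late trial mode $N$ is never left. This contradicts the assumption of infinitely many trials.

The solution therefore stays in mode $N$ from some time $t_0$ on, with $\theta<\rho/2$. The proof of Theorem 1(1) does not use the initial values of $\zeta$ or $D$, so it applies from $t_0$. The bound on $\theta$ excludes the inverted spin. ∎

**Remark 1.** The principal-axis assumption is necessary if $U$ is to be arbitrarily small. If $\omega\to re_3$ and $v\to0$, then by (1) the average of $u$ over $[t,t+1]$ tends to $r^2e_3\times Je_3$. The liquid is also essential: for a rigid body with $J_1=J_2$, equation (1) gives $\dot\omega_3=0$ under every admissible torque.

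## 4. Comparison with Rigid-Body Controllers

Assume now that $J_1=J_2$, as in [1], and put $w=\omega-rn$. Consider a smooth static feedback $u(n,\omega)\perp e_3$ that commutes with rotations about $e_3$. Its linearization at $(n,\omega)=(e_3,re_3)$ has the form

$$
u=-d\,w_\perp-\gamma\,e_3\times w+k\,e_3\times n+\kappa\,n_\perp, \tag{21}
$$

with real coefficients. The condition $\kappa=0$ says that the law consists of a spring, together with damping and gyroscopic forces relative to the frame turning at rate $r$.

The transverse modes of the rigid closed loop are the roots of

$$
Q(p)=J_1p^2+\big(d+i\gamma+i(2J_1-J_3)r\big)p+k_*-i\kappa,\qquad k_*=k+(J_3-J_1)r^2, \tag{22}
$$

and their conjugates (Appendix A). We keep $J$ fixed while varying the cavity.

**Theorem 3.** *Let $J_1=J_2$ and $r\ne0$. Consider the linearization of (1)–(2) about the desired spin, with the feedback (21).*

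1. *If $\kappa=0$ and both roots of $Q$ have negative real part, there is no eigenvalue with positive real part, for any cavity and any $\nu>0$.*
2. *If $\kappa\ne0$, there is a circular cylinder $\mathcal Z$, centred at the origin with axis $e_3$, with the following property. For every sufficiently small $\ell>0$ there is $\nu_0>0$ such that the cavity $\ell\mathcal Z$ produces an eigenvalue with positive real part whenever $0<\nu<\nu_0$.*

*Proof.* (1) The roots $p_1,p_2$ satisfy

$$
\operatorname{Re}(p_1+p_2)=-d/J_1<0,\qquad \operatorname{Re}(p_1^{-1}+p_2^{-1})=-d/k_*<0.
$$

Hence $d,k_*>0$. By identity (A.2), the positive definite form $T(w,v)+\frac12k_*|n_\perp|^2$ does not increase. This excludes a growing mode.

(2) Choose $\sigma$ with $0<|\sigma|<|r|$ and $\sigma(\kappa-d\sigma)>0$. Any sufficiently small $\sigma$ with the sign of $\kappa$ will do.

Appendix A shows that, for an axisymmetric cavity, every root with $\operatorname{Re}p>0$ of

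$$
Q(p)-p(p+ir)^2G_\nu(p)=0 \tag{23}
$$

is an eigenvalue. The functions $G_\nu$ are holomorphic in this half-plane and converge locally uniformly to $G_0$ as $\nu\to0$. Appendix A also constructs a cylinder $\mathcal Z$ such that, for the cavity $\ell\mathcal Z$,

$$
G_0(p)=\ell^5\int_{\mathbb R}\frac{d\mu(s)}{p-is},\qquad \mu_\sigma:=\mu(\{\sigma\})>0, \tag{24}
$$

where $\mu$ is a finite positive measure independent of $\ell$.

Put $p=i\sigma+\ell^5\Lambda$ with $\operatorname{Re}\Lambda>0$. By dominated convergence, $G_0(p)\to\mu_\sigma/\Lambda$ locally uniformly as $\ell\to0$. The left side of (23), with $\nu=0$, therefore tends to

$$
Q(i\sigma)+\frac{i\sigma(\sigma+r)^2\mu_\sigma}{\Lambda}.
$$

Since $\operatorname{Im}Q(i\sigma)=d\sigma-\kappa\neq0$, this function has a zero, whose real part is

$$
\operatorname{Re}\Lambda=\frac{\mu_\sigma(\sigma+r)^2\,\sigma(\kappa-d\sigma)}{|Q(i\sigma)|^2}>0.
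$$

By Hurwitz's theorem on zeros of holomorphic limits, (23) with $\nu=0$ has an isolated root in the right half-plane for all small $\ell$. Fixing such an $\ell$ and applying the same theorem as $\nu\to0$ completes the proof. ∎

**Corollary 1.** *For $J_1=J_2$ and $r\neq0$, the structure preserving controller of [1, Section 3.1], with its gains $k_P,k_D>0$, has no growing linear mode for any cavity and viscosity if and only if*

$$
\frac{k_D}{k_P}=\frac{J_3-J_1}{J_1}.
$$

*The conventional controller of [1, Section 3.2] never has this property.*

*Proof.* With $\omega_d=k_Pe_3\times n$, the structure preserving torque is

$$
u=J_1\big(-k_D\omega_\perp+k_D\omega_d+\dot\omega_d\big)-(J_3-J_1)r\,e_3\times\omega_d.
$$

To first order, $\dot\omega_d=-k_Pw_\perp$. Thus

$$
d=J_1(k_P+k_D),\quad\gamma=0,\quad k=J_1k_Pk_D,\quad\kappa=r\big((J_3-J_1)k_P-J_1k_D\big).
$$

The roots of $Q$ have real parts $-k_P$ and $-k_D$, so Theorem 3 applies. The conventional torque $J_1(-k_D\omega_\perp+\omega_d)$ has $\kappa=-J_1k_Dr\neq0$. ∎

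**Remark 2.** For the moments of inertia of the vehicle in [1], the required ratio is about $0.78$. If $J_3\le J_1$, no positive gains satisfy the condition. This does not contradict the theorems of [1], which concern rigid bodies.

## 5. Conclusions

Two arbitrarily small transverse torques globally stabilize any nonzero spin of a completely filled gyroscope about its unactuated principal axis. The controller needs an upper bound on the inertia and no other information about the liquid. Its damping acts in the frame of the commanded rotation, so viscous dissipation decreases the same Lyapunov function as the feedback does. A small forced coning then uses that dissipation to set the spin rate. For rotation-invariant static laws on axisymmetric bodies, Theorem 3 shows that this choice of frame is necessary for linear stability with all liquids.

The proofs give no convergence rate, and spin-up through a weakly coupled liquid may be slow. Motor dynamics are covered only for the smooth controller. Measurement noise and partly filled tanks are not treated.

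## Appendix A. Linearization of the Error Dynamics

**Linear equations.** Let $\mathbb P$ be the orthogonal projection onto $X$, and let $\mathcal S$ be the Stokes operator defined by the form $\|\nabla v\|^2$ on $X^1$. The operator $\mathcal Kv=\mathbb P(e_3\times v)$ is bounded and skew-adjoint. With $\tilde\omega=w+rn_\perp$, the linearized equations for $J_1=J_2$ are

$$
\begin{gathered}
\dot n_\perp=e_3\times w,\qquad J\dot{\tilde\omega}+\dot h=re_3\times\big((J_3-J_1)\tilde\omega-h\big)+u,\\
\dot v+\mathbb P(\dot{\tilde\omega}\times x)+2r\mathcal Kv+\nu\mathcal Sv=0.
\end{gathered} \tag{A.1}
$$

Substitute these equations and $\dot w=\dot{\tilde\omega}-re_3\times w$ into

$$
\tfrac{d}{dt}T(w,v)=w\cdot(J\dot w+\dot h)+\langle v,\dot v+\dot w\times x\rangle.
$$

The terms containing $h$ cancel. Using $w\cdot(e_3\times n_\perp)=-n_\perp\cdot\dot n_\perp$, we obtain

$$
\tfrac{d}{dt}\Big(T(w,v)+\tfrac12k_*|n_\perp|^2\Big)=-d|w_\perp|^2-\nu\|\nabla v\|^2+\kappa\,w\cdot n_\perp. \tag{A.2}
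$$

**Characteristic equation.** Complexify the spaces, with the inner product linear in its first argument. Let $\mathbf f=(e_1-ie_2)/\sqrt2$, so that $e_3\times\mathbf f=i\mathbf f$. For $\operatorname{Re}p>0$ and $\nu\ge0$, define

$$
\phi=\mathbb P(\mathbf f\times x),\qquad \psi_\nu=(p+2r\mathcal K+\nu\mathcal S)^{-1}\phi,\qquad G_\nu(p)=\langle\psi_\nu,\phi\rangle.
$$

The inverse exists by the Lax–Milgram theorem and is holomorphic in $p$.

If the cavity is axisymmetric, these operators commute with rotations about $e_3$. Hence $\int x\times\psi_\nu$ is a multiple of $\mathbf f$, namely $G_\nu(p)\mathbf f$. Take

$$
n_\perp=\mathbf f\,e^{pt},\qquad w=-ip\,\mathbf f\,e^{pt},\qquad v=ip(p+ir)\,\psi_\nu\,e^{pt}.
$$

The first and third equations of (A.1) hold, and the second reduces to (23). Without liquid it reduces to $Q(p)=0$.

**Small viscosity.** We have

$$
\operatorname{Re}p\,\|\psi_\nu\|^2+\nu\|\nabla\psi_\nu\|^2\le\|\phi\|\,\|\psi_\nu\|.
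$$

So $\psi_\nu$ is bounded and $\nu\|\nabla\psi_\nu\|\to0$ as $\nu\to0$. Every weak limit solves $(p+2r\mathcal K)\psi=\phi$, and therefore $G_\nu(p)\to G_0(p)$. The bound $|G_\nu(p)|\le\|\phi\|^2/\operatorname{Re}p$ and Montel's theorem make the convergence locally uniform.

**The resonant cylinder.** The spectral theorem for $-2r\mathcal K$ gives the integral in (24), and dilating the cavity by $\ell$ multiplies $G_0$ by $\ell^5$. To obtain $\mu_\sigma>0$, we need an eigenfunction of $-2r\mathcal K$ with eigenvalue $i\sigma$ that is not orthogonal to $\phi$. We use a Kelvin mode (see [19]).

Let $\mathcal J_1,\mathcal J_2$ be Bessel functions of the first kind. The function $\sigma\beta\mathcal J_1'(\beta)-2r\mathcal J_1(\beta)$ has opposite signs at consecutive positive zeros of $\mathcal J_1$. So there is $\beta>0$ with

$$
\sigma\beta\mathcal J_1'(\beta)=2r\mathcal J_1(\beta)\ne0. \tag{A.3}
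$$

Put $\alpha=|\sigma|\beta/\sqrt{4r^2-\sigma^2}$. In cylindrical coordinates $(s,\vartheta,x_3)$, let $\mathcal Z=\{s<1,\ |x_3|<\pi/(2\alpha)\}$, and define

$$
q=\mathcal J_1(\beta s)e^{-i\vartheta}\sin\alpha x_3,\qquad \psi=\frac{-i\sigma\nabla_\perp q+2r\,e_3\times\nabla q}{4r^2-\sigma^2}+\frac i\sigma\,\partial_3q\;e_3.
$$

Direct substitution gives $i\sigma\psi+2re_3\times\psi=-\nabla q$. The choice of $\alpha$ gives $\operatorname{div}\psi=0$. The normal component of $\psi$ vanishes on the ends, and by (A.3) on the side wall. Thus $\psi\in X$ and $-2r\mathcal K\psi=i\sigma\psi$.

Since $\psi$ is orthogonal to $\nabla(x_1x_3)$ and $\nabla(x_2x_3)$,

$$
\langle\psi,\phi\rangle=\bar{\mathbf f}\cdot\int_{\mathcal Z}x\times\psi=-i\sqrt2\int_{\mathcal Z}(x_1+ix_2)\,\psi_3.
$$

This is a nonzero multiple of $\int_0^1s^2\mathcal J_1(\beta s)\,ds=\mathcal J_2(\beta)/\beta$. By (A.3),

$$
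\beta\mathcal J_2(\beta)=\mathcal J_1(\beta)-\beta\mathcal J_1'(\beta)=(1-2r/\sigma)\,\mathcal J_1(\beta)\neq0.
$$

Hence $\mu_\sigma>0$. For small $\ell$, the solid inertia $J_s=J-O(\ell^5)$ is positive definite, as the model requires.

## Appendix B. Existence of Weak Solutions

The Galerkin construction for the free body [4, 20] carries over as follows. In a fixed mode, the controller and motor states obey locally Lipschitz equations driven by $(R,\omega)$. These states and the torque remain bounded.

Choose smooth compactly supported divergence-free fields whose span is dense in $X^1$, and restrict $v$ and the test fields to the span of the first $m$ of them. Since $T$ is positive definite, this gives a system of ordinary differential equations, and (4) holds with equality. Thus $(\omega^m,v^m)$ is bounded in $\mathbb R^3\times X$, and $v^m$ is bounded in $L^2(X^1)$, on every bounded time interval.

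On such an interval, $R^m$, $H^m$, the controller and motor states, and $\langle v^m+\omega^m\times x,\varphi\rangle$ for each fixed basis field $\varphi$ are uniformly Lipschitz. The map

$$
(\omega,v)\mapsto\big(H,\ v+\mathbb P(\omega\times x)\big)
$$

is the operator of the form $2T$, so it is an isomorphism. Along a subsequence, the finite-dimensional variables, including $\omega^m$, therefore converge uniformly. The fields $v^m$ converge weakly in $X$, uniformly in time.

The compact embedding $X^1\subset X$ gives strong convergence of $v^m$ in $L^2(X)$, and at almost every time along a further subsequence. This allows passage to the limit in (1), (2) and the controller equations. Lower semicontinuity gives (4).

For the switching controller, restart this construction at each switching time. Inequality (4) is preserved under concatenation. The switching times do not accumulate, so the solution is global.
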